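\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\bf Boundary feedback stabilization of partially dissipative quasilinear hyperbolic systems with stiff relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
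We consider one-dimensional symmetrizable quasilinear hyperbolic systems with nonvanishing speeds and a source $\bQ(U)/\ep$ that satisfies the structural stability condition along its equilibrium manifold. The boundary feedback is dissipative, and strictly so at one end at least. For $\ep=1$, Wang, Wang and Yao proved local exponential stability in $H^2$ under stronger conditions on the feedback. We show that if the equilibrium system has no vanishing speed either, then stability is uniform in $\ep\in(0,1]$: when solutions are measured through their time derivatives, the rate, the constant and the radius of attraction do not depend on $\ep$. In that case a fixed ball of $W_0^{2,p}$, $p>2$, is attracted at a fixed rate in the sup norm. If an equilibrium speed vanishes, we obtain a rate of order $\ep$ for data of size $\ep^{5/2}$, and we prove that no boundary control improves this order with a constant independent of $\ep$. No conservation form, entropy or Shizuta--Kawashima condition is assumed. The results are applied to subcritical flow in long channels.
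\end{abstract}

\section{Introduction and main results}

Open channel flows, gas flows in pipes and many kinetic models are governed by hyperbolic balance laws whose source drives part of the state toward a local equilibrium. For the boundary stabilization of hyperbolic systems in general we refer to \cite{BC}. Estimates along characteristics give decay in $C^1$ when there is no source \cite{Li}. Backstepping handles general sources, at the price of measuring the whole state \cite{HVDK}. Weighted Lyapunov functions give decay in $H^2$ from boundary measurements alone \cite{CBA}, but with a source they require an additional interior inequality \cite[Chapter 6]{BC}. Small sources are treated in \cite{GPR}.

Herty and Yong \cite{HY} observed that, for linear systems, the structural stability condition of \cite{Yong99} supplies the interior inequality. Wang, Wang and Yao \cite[Theorem 1.1]{WWY} carried this over to quasilinear systems. They obtained local exponential stability in $H^2$ under two strict matrix inequalities on the feedback. Later work covers systems with a zero characteristic speed \cite{WY} and quasilinear systems in several space dimensions \cite{Yang}.

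In these results the strength of the source is fixed. The structural stability condition, however, was designed for the regime where the relaxation time $\ep$ is much shorter than the time a wave needs to cross the domain. By scaling, this is also the regime of a long domain. If the source is divided by $\ep$, the Lyapunov function of \cite{WWY} gives in general only a rate of order $\ep$, on a neighborhood that shrinks with $\ep$. The reason is that its exponential weights do not respect the source. A further difficulty is that solutions develop boundary layers of width $\ep$ \cite{YongBC,XX}, so that $U_x$ is not small. Herty and Yu \cite{HYu} studied feedback control with a stiff source for linear systems. We know of no stabilization result for quasilinear systems of this class that is uniform in $\ep$. Here we prove one, and we determine exactly which systems in the class admit it.

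Consider
\begin{equation}\label{sys}
U_t+\bA(U)U_x=\frac1\ep\,\bQ(U),\qquad t>0,\quad x\in(0,1),\quad 0<\ep\le1,
\end{equation}
where $U\in\R^n$, the functions $\bA$ and $\bQ$ are smooth near $0$, and $\bQ(0)=0$. We make two assumptions in a neighborhood of $0$.
\begin{itemize}
\item[(A1)] $\bA(0)$ is invertible, and there is a smooth symmetric positive definite matrix $\bA_0(U)$ such that $\bA_0(U)\bA(U)$ is symmetric.
\item[(A2)] With $r=\operatorname{rank}\bQ_U(0)\ge1$, the set $\mathcal M=\{\bQ=0\}$ is a smooth manifold of dimension $n-r$, and for some $c>0$,
\begin{equation}\label{ssc}
z^T\bA_0(U)\bQ_U(U)z\le-c\,|\bQ_U(U)z|^2\qquad(U\in\mathcal M,\ z\in\R^n).
\end{equation}
\end{itemize}
This is the structural stability condition of \cite{Yong99}, written without coordinates.

Let $\xi=\mathbf L(0)U$, where the rows of $\mathbf L(0)$ form a basis of left eigenvectors of $\bA(0)$. Let $\xi_+$ and $\xi_-$ collect the components with positive and negative speeds. As in \cite{WWY}, the feedback and the initial condition are
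\begin{equation}\label{bc}
\begin{pmatrix}\xi_+(t,0)\\ \xi_-(t,1)\end{pmatrix}
=\mathbf K\begin{pmatrix}\xi_+(t,1)\\ \xi_-(t,0)\end{pmatrix},
\qquad U(0,x)=U_0(x),
\end{equation}
with a constant matrix $\mathbf K$ independent of $\ep$. The feedback law says that $(U(t,0),U(t,1))$ belongs to an $n$-dimensional subspace $\mathcal B$ of $\R^{2n}$. In terms of the energy flux
\[
\Psi(z)=z^T\bA_0(0)\bA(0)z,
\]
our assumption on $\mathbf K$ is the following.
\begin{itemize}
\item[(A3)] There are $c>0$ and $i\in\{0,1\}$ such that $\Psi(z^1)-\Psi(z^0)\ge c|z^i|^2$ for all $(z^0,z^1)\in\mathcal B$.
\end{itemize}
The behavior as $\ep\to0$ is decided by one more algebraic condition.
\begin{itemize}
\item[(N)] The restriction of $\Psi$ to $\ker\bQ_U(0)$ is a nondegenerate quadratic form.
\end{itemize}
Condition (N) means that the equilibrium system on $\mathcal M$, the formal limit of \eqref{sys}, has no vanishing characteristic speed at $0$. It holds trivially if $r=n$.

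We write $\|\cdot\|$ and $|\cdot|_0$ for the $L^2$ norm and the sup norm in $x$. A datum $U_0\in H^2(0,1)$ is called \emph{compatible} if $U_0$ and $-\bA(U_0)U_0'+\ep^{-1}\bQ(U_0)$ both satisfy the feedback law. We use the classical local theory in the following form.

\begin{prop}\label{local}
Assume (A1). There is $\eta_0>0$, independent of $\ep$, with the following property. For every compatible $U_0\in H^2$ with $|U_0|_0<\eta_0$, problem \eqref{sys}, \eqref{bc} has a unique maximal solution
\[
U\in\bigcap_{j=0}^2C^j([0,T^*);H^{2-j}(0,1)),\qquad |U|<\eta_0 .
\]
If $\sup_t|U(t)|_0<\eta_0$ and $\sup_t\|U(t)\|_{H^2}<\infty$, then $T^*=\infty$.
\end{prop}

Indeed, folding the interval at $x=1/2$ makes the boundary conditions local. They become strictly dissipative once the outgoing waves are given a large weight in an $x$-dependent symmetrizer. The proposition is then the local existence theorem for noncharacteristic symmetric hyperbolic problems; see \cite[Appendix A]{Sch} and \cite[Chapter 11]{BS}. We take $\eta_0$ so small that (A1) and (A2) apply, and $\bA$ is invertible, for $|U|\le\eta_0$.

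Because of the boundary layers, we measure solutions by their time derivatives:
\begin{equation}\label{norms}
\cE(t)=\|U(t)\|+\|U_t(t)\|+\|U_{tt}(t)\|,\qquad
\cN(t)=|U(t)|_0+|U_t(t)|_0+\|U_{tt}(t)\|.
\end{equation}
Through \eqref{sys}, the numbers $\cE(0)$ and $\cN(0)$ are determined by $U_0$ and $\ep$.

\begin{thm}\label{main}
Assume (A1)--(A3). Put $\kappa=1$ if (N) holds, and $\kappa=\ep$ otherwise. There are $\delta,C,\nu>0$, independent of $\ep\in(0,1]$, such that for every compatible $U_0\in H^2$ with $\cN(0)\le\delta\kappa^{5/2}$, the solution of \eqref{sys}, \eqref{bc} is global and
\begin{equation}\label{decay}
\cE(t)\le Ce^{-\nu\kappa t}\cE(0),\qquad t\ge0.
\end{equation}
If (N) holds, we have in addition
\begin{equation}\label{decay2}
\cN(t)+\|U_x(t)\|_{L^1}+\frac1\ep\|\bQ(U(t))\|_{L^1}\le Ce^{-\nu t}\cE(0),\qquad t\ge0.
\end{equation}
\end{thm}

Smallness of $\cN(0)$ allows boundary layers but excludes an initial layer. The next theorem removes this restriction for data that vanish, together with their derivative, at both ends. Neither its hypothesis nor its conclusion involves $\ep$.

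\begin{thm}\label{unprep}
Assume (A1)--(A3) and (N), and let $2<p<\infty$. There are $\delta,C,\nu>0$ such that for every $\ep\in(0,1]$ and every $U_0\in W_0^{2,p}(0,1)$ with $\|U_0\|_{W^{2,p}}\le\delta$, the solution of \eqref{sys}, \eqref{bc} is global and
\begin{equation}\label{decay3}
|U(t)|_0\le Ce^{-\nu t}\|U_0\|_{W^{2,p}},\qquad t\ge0.
\end{equation}
For $t\ge1$ the same bound holds for $\cN(t)$.
\end{thm}

When (N) fails, the factor $\ep$ in the rate cannot be avoided by any action at the boundary.

\begin{thm}\label{sharp}
Assume (A1) and (A2), and suppose that (N) fails. There are $\ep_0,C>0$ with the following property. Let $0<\ep\le\ep_0$ and $C_*,\nu_*>0$. Suppose that for each $\phi\in C_c^\infty((0,1);\R^n)$ and all small $\sigma>0$, system \eqref{sys} has a global solution in the class of Proposition \ref{local}, with $U_0=\sigma\phi$ and arbitrary boundary values, such that $\cE(t)\le C_*e^{-\nu_*t}\cE(0)$. Then
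\[
\nu_*\le CC_*\,\ep .
\]
Moreover, under (A1)--(A3), the conclusion of Theorem \ref{unprep} holds if and only if (N) holds.
\end{thm}

\begin{rem}\label{compare}
For $\ep=1$, Theorem \ref{main} contains \cite[Theorem 1.1]{WWY}. There it is assumed that, for all $U$ near $0$,
\[
\mathbf P\bQ_U\mathbf P^{-1}=\operatorname{diag}(0,\mathbf S),\qquad
\bA_0\bQ_U+\bQ_U^T\bA_0\le-\mathbf P^T\operatorname{diag}(0,\mathbf I_r)\mathbf P,
\]
with invertible $\mathbf P(U)$ and $\mathbf S(U)$; we take all these matrices to be smooth in $U$. This gives \eqref{ssc}, and $\mathcal M$ is a manifold by the constant rank theorem. The first matrix condition on $\mathbf K$ in \cite{WWY} says that $\Psi(z^1)-\Psi(z^0)$ is positive definite on $\mathcal B$, which implies (A3). The second one is not needed, and (A3) also allows an uncontrolled, perfectly reflecting end. Finally, for fixed $\ep$, both $\cE$ and $\cN$ are equivalent to the $H^2$ norm near $0$.
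\end{rem}

\begin{rem}
The proof replaces the weighted Lyapunov function by an estimate in which $x$ is the evolution variable. For fixed $\ep$, this device and the fact that dissipation at one end suffices are classical \cite{RT}. The main new step is Lemma \ref{side}, which under (N) makes the estimate independent of $\ep$ for variable coefficients. Its proof uses cross terms of the kind introduced in \cite{SK,BZ}, with the roles of $t$ and $x$ exchanged and without a rank condition. It also separates time frequencies at the threshold $1/\ep$, as is done with space frequencies for the Cauchy problem in \cite{CBD}.
\end{rem}

\begin{rem}
We do not claim that (A3) is necessary, that the exponent $5/2$ is optimal when (N) fails, or that Theorem \ref{unprep} holds for $p=2$.
\end{rem}

Section 2 brings the system and its time derivatives to a common linear form. Section 3 deduces Theorem \ref{main} from three lemmas, which are proved in Section 4. Theorems \ref{unprep} and \ref{sharp} are proved in Section 5, and Section 6 deals with long channels. Throughout, $C$ and $c$ are positive constants that do not depend on $\ep$, on the solution or on the time interval.

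\section{Transformation of the system}

After replacing $x$ by $1-x$ if necessary, we assume that $i=0$ in (A3). We split vectors as $z=(z_1,z_2)\in\R^{n-r}\times\R^r$, split matrices accordingly, and write $\Pi z=z_2$.

Choose a local diffeomorphism $\Phi$ with $\Phi(0)=0$ that maps $\mathcal M$ onto $\{z_2=0\}$. Then $V=(v_1,v_2)=\Phi(U)$ solves
\begin{equation}\label{sysV}
V_t+A(V)V_x=\ep^{-1}B(V),\qquad A=\Phi'\bA(\Phi')^{-1},\quad B=\Phi'\bQ,
\end{equation}
with symmetrizer $A_0=(\Phi')^{-T}\bA_0(\Phi')^{-1}$. On $\{v_2=0\}$ we have $B=0$ and $B_V=\Phi'\bQ_U(\Phi')^{-1}$, so \eqref{ssc} holds there for $A_0$ and $B_V$.

Let $A_0=R^TR$ be the Cholesky factorization, with $R(V)$ smooth and upper triangular. Thus $\Pi Rz=R_{22}z_2$ with $R_{22}$ invertible. Define
\[
a(V)=RAR^{-1},\qquad G(V)=a(V)^{-1},\qquad J(V)=(RB_VR^{-1})(v_1,0).
\]
The matrices $a$ and $G$ are symmetric. The matrix $J$ vanishes on $\R^{n-r}\times\{0\}$, and $z\cdot Jz\le-c|Jz|^2$. Adding to $z$ an arbitrary vector of $\R^{n-r}\times\{0\}$, we see that the range of $J$ is orthogonal to this subspace. Since $J(0)$ has rank $r$, it follows that near $0$,
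\begin{equation}\label{J}
J=\operatorname{diag}(0,S),\qquad z_2\cdot Sz_2\le-c|z_2|^2 .
\end{equation}
Put $\cT=R(0)\Phi'(0)$. Then $\Psi(z)=\cT z\cdot a(0)\cT z$, and $\cT$ maps $\ker\bQ_U(0)$ onto $\R^{n-r}\times\{0\}$. Hence
\begin{equation}\label{Neq}
\text{(N)}\iff a_{11}(0)\text{ is invertible}\iff G_{22}(0)\text{ is invertible},
\end{equation}
where the second equivalence comes from $\det G_{22}=\det a_{11}/\det a$.

As $B(v_1,0)=0$, Taylor's formula in $v_2$ gives
\begin{equation}\label{taylor}
\begin{gathered}
RB=JRV+O(|v_2|^2),\qquad RB_V=JR+O(|v_2|),\\
|B_Vz|\le C(|z_2|+|v_2||z|),\qquad |B_{VV}(z,z)|\le C|z|(|z_2|+|v_2||z|).
\end{gathered}
\end{equation}
Set
\[
m=|V_t|+\ep^{-1}|v_2|,
\]
so that $|V_x|\le Cm$ by \eqref{sysV}. Differentiation of \eqref{sysV} in time gives
\begin{align}
V_{tt}+AV_{tx}&=\ep^{-1}B_VV_t-(A'V_t)V_x,\label{Vt}\\
V_{ttt}+AV_{ttx}&=\ep^{-1}B_VV_{tt}+\ep^{-1}B_{VV}(V_t,V_t)-2(A'V_t)V_{tx}-\big(A'V_{tt}+A''(V_t,V_t)\big)V_x,\notag
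\end{align}
the second identity in the sense of distributions. The first one shows that
$|V_{tx}|\le C(|V_{tt}|+\ep^{-1}|v_{2t}|+m|V_t|)$.

Now let $W^{(j)}=R(V)\partial_t^jV$ for $j=0,1,2$. The derivatives of $R(V)$ are $O(m)$. By \eqref{taylor}, each $W^{(j)}$ therefore solves
\begin{equation}\label{lin}
W_t+aW_x=\ep^{-1}JW+f,\qquad\text{or equivalently}\qquad W_x+GW_t=G(\ep^{-1}JW+f),
\end{equation}
with coefficients evaluated at $V(t,x)$ and with $f=f^{(j)}$ satisfying
\begin{equation}\label{f}
|f^{(0)}|\le Cm|V|,\qquad|f^{(1)}|\le Cm|V_t|,\qquad
|f^{(2)}|\le C\big(m|V_{tt}|+m|V_t|^2+\ep^{-1}|V_t||v_{2t}|\big).
\end{equation}
These bounds need only $|V|$ to be small. If also $|V_t|\le1$, then $\sum_j\|W^{(j)}(t)\|$ is equivalent to $\cE(t)$, uniformly in $\ep$, and the chain rule gives
\begin{equation}\label{chain}
|W^{(j)}-\cT\partial_t^jU|\le C(|V|+|V_t|)\sum_{k=0}^2|W^{(k)}|.
\end{equation}

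\section{Proof of Theorem \ref{main}}

Fix $0<T<T^*$ and let $\Omega=(0,T)\times(0,1)$. For a function $h$ on $\Omega$, we denote by $\|h\|_{p,q}$ the $L^p(0,1)$ norm of $x\mapsto\|h(\cdot,x)\|_{L^q(0,T)}$. The size of the coefficients is measured by
\[
\rho=\sup_\Omega(|V|+|V_t|),\qquad\mu=\|m\|_{1,\infty}.
\]
To a solution $W=(w_1,w_2)$ of \eqref{lin} we attach
\[
E=\sup_{0\le t\le T}\|W(t)\|,\qquad X=\|W\|_{\infty,2},\qquad F=\|f\|_{1,2},\qquad
D^2=\int_0^T|W(t,0)|^2\dd t+\frac1\ep\|w_2\|_{2,2}^2 .
\]
We write $\mathbb E,\mathbb X,\mathbb F,\mathbb D$ for the sums of these quantities over $W^{(0)},W^{(1)},W^{(2)}$. They are finite, as shown at the beginning of Section 4. The following lemmas hold whenever $\rho\le\eta_1$, where $\eta_1>0$ is independent of $\ep$ and $T$.

\begin{lem}\label{rem}
We have $\mu\le C\kappa^{-1}\rho$ and $\mathbb F\le C\kappa^{-1}\rho\,\mathbb X$.
\end{lem}

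\begin{lem}\label{energy}
We have $\mathbb E^2+\mathbb D^2\le C\big(\cE(0)^2+\mathbb F\mathbb X+(\rho+\mu)\mathbb X^2\big)$.
\end{lem}

\begin{lem}\label{side}
Each $W=W^{(j)}$ satisfies $\kappa X^2\le C\big(E^2+D^2+FX+\mu X^2\big)$.
\end{lem}

Together the lemmas give
\[
\mathbb E^2+\kappa\mathbb X^2\le C\cE(0)^2+C\kappa^{-1}\rho\,\mathbb X^2 .
\]
Hence there is $\eta\in(0,\eta_1]$ such that
\begin{equation}\label{apriori}
\rho\le\eta\kappa^2\quad\Longrightarrow\quad\mathbb E^2+\kappa\mathbb X^2\le C\cE(0)^2 .
\end{equation}
We take $\eta$ so small that $|V|\le\eta$ implies $|U|\le\eta_0/2$.

\emph{Global existence.} Suppose that $\rho\le\eta\kappa^2$. For each $x$, apply the inequality $\sup_t|h|^2\le|h(0)|^2+2\|h\|_{L^2(0,T)}\|h_t\|_{L^2(0,T)}$ to $h=V(\cdot,x)$ and $h=V_t(\cdot,x)$. With \eqref{apriori} and $\cE(0)\le\cN(0)$ we obtain
\[
\rho\le C(\cN(0)+\mathbb X)\le C\kappa^{-1/2}\cN(0)\le C\delta\kappa^2 .
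\]
Choose $\delta$ with $C\delta\le\eta/2$. Since $\rho$ is continuous in $T$ and tends to at most $C\delta\kappa^2$ as $T\to0$, the bound $\rho\le\eta\kappa^2$ holds for all $T<T^*$. So $\cE$ is bounded. Solving \eqref{sysV} and its first derivatives for $V_x$, $V_{tx}$ and $V_{xx}$ gives $\|U(t)\|_{H^2}\le C\ep^{-2}\cE(t)$. By Proposition \ref{local}, $T^*=\infty$.

\emph{Decay.} We may now use \eqref{apriori} on any time interval $(s,t)$. Since $\|W\|_{2,2}\le X$, there is $C_1$ such that
\[
\cE(t)^2+\kappa\int_s^t\cE(t')^2\dd t'\le C_1\cE(s)^2\qquad(0\le s\le t).
\]
We conclude by Datko's argument \cite{Datko}. For $\tau>0$,
\[
\kappa\tau\,\cE(s+\tau)^2\le C_1\kappa\int_s^{s+\tau}\cE(t')^2\dd t'\le C_1^2\cE(s)^2 .
\]
The choice $\tau=4C_1^2/\kappa$ gives $\cE(s+\tau)\le\cE(s)/2$, and \eqref{decay} follows.

Finally let $\kappa=1$, and work on the time interval $(t,t+1)$. The embedding $H^1(t,t+1)\subset L^\infty$, Lemma \ref{rem} and \eqref{apriori} give $\rho+\mu\le C\mathbb X\le C\cE(t)$. As $|U_x|+\ep^{-1}|\bQ(U)|\le Cm$, this proves \eqref{decay2}. \qed

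\section{Proof of the lemmas}

Let $W\in H^1(\Omega)$ solve \eqref{lin}. By the symmetry of $a$ and $G$,
\begin{align}
\partial_t|W|^2+\partial_x(W\cdot aW)&=W\cdot a_xW+2W\cdot(\ep^{-1}JW+f),\label{id1}\\
\partial_x|W|^2+\partial_t(W\cdot GW)&=W\cdot G_tW+2GW\cdot(\ep^{-1}JW+f).\label{id2}
\end{align}
This applies to $W^{(0)}$ and $W^{(1)}$.

The function $W=W^{(2)}$ is only continuous in $t$ with values in $L^2$, with $f\in L^2(\Omega)$. Let $W_\sigma$ be its mollification in $t$ by a kernel that uses only later times. Since $G(V(t,x))$ is $C^1$, Friedrichs' lemma applied to the second form of \eqref{lin} shows that $W_\sigma\in H^1(\Omega)$ solves \eqref{lin} with $f_\sigma\to f$ in $L^2(\Omega)$. Also $W_\sigma\to W$ in $C^0([0,T];L^2)$. Integrate \eqref{id2} for $W_\sigma-W_{\sigma'}$ over $(0,T)\times(y,x)$ and average in $y$. This shows that, for fixed $\ep$, $W_\sigma$ converges in $C^0([0,1];L^2(0,T))$. Thus $X$ and $D$ are finite, the traces of $U_{tt}$ satisfy the feedback law, and $E,X,F,D$ pass to the limit. It is therefore enough to derive the linear estimates below for $W\in H^1(\Omega)$.

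\subsection{Proof of Lemma \ref{rem}}

By the definition of $m$ and by \eqref{f},
\begin{equation}\label{muF}
\mu\le\rho+\ep^{-1}\|v_2\|_{1,\infty},\qquad
\mathbb F\le C\mu\mathbb X+C\rho\,\ep^{-1}\|v_{2t}\|_{1,2}.
\end{equation}
This proves the lemma when $\kappa=\ep$.

Assume (N), and let $M=G_{22}(0)S(0)$. This matrix has no eigenvalue on the imaginary axis. Indeed, if $Mz=i\omega z$ with $\omega\in\R$, then $S(0)z=i\omega G_{22}(0)^{-1}z$ by \eqref{Neq}. Hence $\operatorname{Re}\,\bar z^TS(0)z=0$, and $z=0$ by \eqref{J}.

The second block of \eqref{lin} reads
\[
\partial_xw_2=\ep^{-1}Mw_2+g,\qquad|g|\le C\big(\rho\,\ep^{-1}|w_2|+|W_t|+|f|\big).
\]
Integrate from $x=0$ on the stable subspace of $M$, and from $x=1$ on the unstable one. This gives
\[
|w_2(t,x)|\le Ce^{-cx/\ep}|w_2(t,0)|+Ce^{-c(1-x)/\ep}|w_2(t,1)|+C\int_0^1e^{-c|x-y|/\ep}|g(t,y)|\dd y .
\]
Take the $L^q(0,T)$ norm, $q\in\{2,\infty\}$, and integrate in $x$. For small $\rho$ the first term in the bound for $g$ is absorbed, and
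\begin{equation}\label{layer}
\ep^{-1}\|w_2\|_{1,q}\le C\big(\|W\|_{\infty,q}+\|W_t\|_{1,q}+\|f\|_{1,q}\big).
\end{equation}
For $W=W^{(0)}$ and $q=\infty$, we get $\mu\le C(\rho+\mu\rho)$, so $\mu\le C\rho$. For $W=W^{(1)}$ and $q=2$, we get $\ep^{-1}\|v_{2t}\|_{1,2}\le C(1+\mu)\mathbb X$. Now \eqref{muF} gives $\mathbb F\le C\rho\mathbb X$. \qed

\subsection{Proof of Lemma \ref{energy}}

The boundary values of $\partial_t^jU$ belong to $\mathcal B$. By (A3), \eqref{chain} and $|a(V)-a(0)|\le C\rho$,
\[
\int_0^T\Big[W^{(j)}\cdot aW^{(j)}\Big]_{x=0}^{x=1}\dd t\ge c\int_0^T|W^{(j)}(t,0)|^2\dd t-C\rho\mathbb X^2 .
\]
The same holds with $T$ replaced by any smaller time. Moreover,
\[
\iint_\Omega|W\cdot a_xW|\le C\mu X^2,\qquad\iint_\Omega|W\cdot f|\le FX,\qquad W\cdot JW\le-c|w_2|^2 .
\]
The lemma follows by integrating \eqref{id1} and summing over $j$. \qed

\subsection{Proof of Lemma \ref{side}}

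Put $\Theta^2=E^2+D^2+FX+\mu X^2$, and assume $\Theta>0$, since otherwise $W=0$. Integration of \eqref{id2} over $\Omega_y=(0,T)\times(0,y)$ gives
\[
X^2\le C\Theta^2+C\ep^{-1/2}DX .
\]
Hence $\ep X^2\le C\Theta^2$, which is the lemma for $\kappa=\ep$. From now on we assume (N), and we prove that $X\le C\Theta$.

\medskip
\emph{Step 1: a filter in time.} Let
\[
(\cF h)(t)=\frac1\ep\int_0^te^{-(t-s)/\ep}h(s)\dd s .
\]
Then $(1+\ep\partial_t)\cF h=h$ and $\cF h(0)=0$. The operator $\cF$ commutes with $\partial_x$, and it does not increase $\sup_t\|h(t)\|$ or any of the norms $\|h\|_{p,2}$. Define
\[
Z=\cF W,\qquad Y=W-Z=\ep Z_t,\qquad q=\cF(JW),\qquad\widetilde Y=Y-q .
\]
We write $Z=(z_1,z_2)$ and $Y=(y_1,y_2)$. The first block of $q$ is zero, and $\ep q_t=JW-q$. Therefore
\begin{equation}\label{small}
\|z_2\|_{2,2}+\|y_2\|_{2,2}+\|q\|_{2,2}+\ep\|q_t\|_{2,2}\le C\ep^{1/2}D .
\end{equation}
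The traces of $Z$ and $Y$ at $x=0$ have $L^2(0,T)$ norm at most $2D$.

Let $\cR_1=Z_x+\ep^{-1}G\widetilde Y$. Since $(1+\ep\partial_t)\widetilde Y=\ep W_t-JW$, equation \eqref{lin} can be written as
\begin{equation}\label{Wx}
W_x=-\ep^{-1}G(\widetilde Y+\ep\widetilde Y_t)+Gf .
\end{equation}
It follows that $(1+\ep\partial_t)\cR_1=Gf+G_t\widetilde Y$. At $t=0$ we have $\cR_1=\ep^{-1}GW$, so
\begin{equation}\label{R1}
\cR_1=\ep^{-1}e^{-t/\ep}(GW)|_{t=0}+\cF(Gf+G_t\widetilde Y).
\end{equation}
With $\cR_2=Gf-\cR_1$, the definition of $\cR_1$ and \eqref{Wx} give
\begin{equation}\label{ZY}
Z_x=-\ep^{-1}G\widetilde Y+\cR_1,\qquad Y_x=-G\widetilde Y_t+\cR_2 .
\end{equation}

We write $\varphi\simeq\varphi'$ if $|\iint_{\Omega_y}(\varphi-\varphi')|\le C\Theta^2$ for all $y\in[0,1]$. Let $h$ and $h'$ be any of $Z,Y,\widetilde Y$, possibly multiplied by a smooth matrix function of $V$. Then $\sup_t\|h\|\le CE$ and $\|h\|_{\infty,2}\le CX$, and likewise for $h'$. We claim that
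\begin{equation}\label{negl}
\partial_t(h\cdot h')\simeq0,\qquad m|h||h'|\simeq0,\qquad|h|\,(|\cR_1|+|\cR_2|)\simeq0 .
\end{equation}
The first two integrals are bounded by $CE^2$ and $C\mu X^2$. For the third, the first term of \eqref{R1} has norm at most $CE$ in $L^1(0,T;L^2(0,1))$, so it contributes $CE^2$. The second term of \eqref{R1} and $Gf$ have $\|\cdot\|_{1,2}$ norm at most $C(F+\mu X)$, so they contribute $C(F+\mu X)X$. In particular, by \eqref{negl}, terms in which a derivative falls on a coefficient can be dropped in the computations below.

\medskip
\emph{Step 2: the damped components.} For $j\ge-1$ put
\[
P_j=\Pi G^j,\qquad b_j=\ep^{-1/2}\|P_jY\|_{2,2},\qquad b=\max_{0\le j\le n-1}b_j .
\]
By the Cayley--Hamilton theorem, $G^{-1}$ and $G^n$ are linear combinations of $I,G,\dots,G^{n-1}$ with bounded scalar coefficients. Hence
\begin{equation}\label{CH}
b_j\le Cb\qquad(-1\le j\le n).
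\end{equation}
We show that
\begin{equation}\label{b}
b\le C(X+\Theta).
\end{equation}
For $0\le j\le n-2$, \eqref{ZY} and \eqref{negl} give
\begin{align*}
\partial_x(P_jZ\cdot P_{j+1}Y)
&\simeq-\ep^{-1}P_{j+1}\widetilde Y\cdot P_{j+1}Y-P_jZ\cdot P_{j+2}\widetilde Y_t\\
&\simeq-\ep^{-1}P_{j+1}\widetilde Y\cdot P_{j+1}Y+\ep^{-1}P_jY\cdot P_{j+2}\widetilde Y ,
\end{align*}
where we integrated by parts in $t$ and used $\ep Z_t=Y$. The integral of the left side over $\Omega$ is $O(X^2)$. Since $\widetilde Y=Y-q$, \eqref{small} yields
\[
b_{j+1}^2\le C(X+\Theta)^2+CD(b_j+b_{j+1})+b_jb_{j+2}.
\]
We may assume that $b>X+\Theta$. Set $\theta=(X+\Theta)/b<1$ and $\beta_j=b_j/b$. By \eqref{small} and \eqref{CH},
\[
\beta_0\le C\theta,\qquad\beta_{j+1}^2\le C(\theta+\beta_j)\quad(0\le j\le n-2).
\]
By induction $\beta_j\le C\theta^{2^{-j}}$ for $0\le j\le n-1$. One of these $\beta_j$ equals $1$, so $\theta\ge c$. This is \eqref{b}.

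\medskip
\emph{Step 3: high frequencies.} By \eqref{ZY}, the symmetry of $G$ and the vanishing of the first block of $q$,
\[
\partial_x|Y|^2\simeq-2GY\cdot Y_t+2GY\cdot q_t\simeq2P_1Y\cdot\Pi q_t .
\]
Integrating over $\Omega_y$ and using \eqref{small} and \eqref{CH}, we find
\begin{equation}\label{hi}
\|Y\|_{\infty,2}^2\le C(\Theta^2+Db).
\end{equation}

\medskip
\emph{Step 4: low frequencies.} Let $\zeta=a_{11}z_1+a_{12}z_2$ be the first block of $aZ$. The first block of $aG\widetilde Y=\widetilde Y$ is $y_1=\ep\partial_tz_1$. Therefore \eqref{ZY} gives
\begin{align*}
\partial_x|z_2|^2&\simeq-2\ep^{-1}z_2\cdot P_1\widetilde Y,\\
\partial_x|\zeta|^2&\simeq-2a_{11}z_1\cdot\partial_tz_1-2\ep^{-1}a_{12}z_2\cdot y_1
\simeq-2\ep^{-1}z_2\cdot(P_{-1}Y-a_{22}y_2).
\end{align*}
In the last step we used the symmetry of $a$ and the identity $P_{-1}Y=a_{21}y_1+a_{22}y_2$. By \eqref{small} and \eqref{CH}, both right sides have $L^1(\Omega)$ norm at most $CD(b+D)$. By \eqref{Neq}, $a_{11}(V)$ has a bounded inverse for small $\rho$, so $|Z|\le C(|\zeta|+|z_2|)$. Hence
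\begin{equation}\label{lo}
\|Z\|_{\infty,2}^2\le C(\Theta^2+Db).
\end{equation}

Since $W=Y+Z$ and $D\le\Theta$, estimates \eqref{b}, \eqref{hi} and \eqref{lo} give $X^2\le C(\Theta^2+\Theta X)$. Thus $X\le C\Theta$. \qed

\section{Proof of Theorems \ref{unprep} and \ref{sharp}}

\subsection{Proof of Theorem \ref{unprep}}

We first follow the initial layer on the whole line. For smooth data, its structure is described in \cite{Yong99}. We need the following version in $H^2$.

\begin{lem}\label{cauchy}
Assume (A1) and (A2). Let $U_0\in H^2(\R)$ be supported in $[0,1]$, and let $h_0=\|U_0\|_{H^2}$ be smaller than a constant independent of $\ep$. Then the solution of \eqref{sys} on the line exists for $0\le t\le1$, and for some $c_0>0$,
\[
\|U(t)\|_{H^2}\le Ch_0,\qquad|U_t(t)|_0+\|U_{tt}(t)\|\le C\big(1+\ep^{-2}e^{-c_0t/\ep}\big)h_0 .
\]
\end{lem}

\begin{proof}
Consider the local $H^2$ solution \cite[Chapter 10]{BS} on an interval $[0,T]\subset[0,1]$ on which $h=\sup_t\|V(t)\|_{H^2}$ is small. Its support stays in a fixed bounded interval, and $m\le C(|V_x|+\ep^{-1}|v_2|)$. Write $\omega=1+\ep^{-1}e^{-ct/\ep}$, where $c$ may decrease from line to line.

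The computation of Section 2 applies to $\widehat W^{(j)}=R\,\partial_x^jV$. These functions solve \eqref{lin}, with remainders $\widehat f^{(j)}$ bounded as in \eqref{f} after $V_t,V_{tt},v_{2t}$ are replaced by $V_x,V_{xx},v_{2x}$. By \eqref{J}, any $H^1$ solution of \eqref{lin} satisfies
\begin{equation}\label{ode}
\partial_t|w_2|\le-c\ep^{-1}|w_2|+C(|W_x|+|f|).
\end{equation}

For $W=W^{(0)}$ we have $|W_x|+|f|\le Ch(1+\ep^{-1}|w_2|)$. As $h$ is small, \eqref{ode} gives $|v_2|_0\le Ch\ep\omega$, and so $|m|_0\le Ch\omega$. For $W=\widehat W^{(1)}$ we then have $\|W_x\|+\|f\|\le Ch\omega$, and \eqref{ode} gives $\|v_{2x}\|\le Ch\ep\omega$.

Consequently $\|\widehat f^{(j)}\|\le Ch^2\omega$ for $j=0,1,2$. Since $|a_x|\le Ch$ and $\int_0^1\omega\dd t\le C$, identity \eqref{id1} yields $h^2\le Ch_0^2+Ch^3$. By continuity, the solution exists up to $t=1$ and $h\le Ch_0$.

It remains to bound $V_{tt}$. Differentiating \eqref{sysV} in $x$, we get
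\[
\|V_{tx}\|\le C\big(\|V_{xx}\|+\ep^{-1}\|v_{2x}\|+\|mV_x\|\big)\le Ch\omega .
\]
For $W=W^{(1)}$ it follows that $\|W_x\|+\|f\|\le Ch\omega^2$, while $\|W(0)\|\le Ch/\ep$. Now \eqref{ode} gives $\|v_{2t}\|\le Ch(\ep+\ep^{-1}e^{-ct/\ep})$. By \eqref{Vt},
\[
\|V_{tt}\|\le C\big(\|V_{tx}\|+\ep^{-1}\|v_{2t}\|+\|mV_t\|\big)\le Ch\big(1+\ep^{-2}e^{-ct/\ep}\big).
\]
The lemma follows, because $|U_t|\le Cm$ and $|U_{tt}|\le C(|V_{tt}|+m^2)$.
\end{proof}

Let $U_0\in W_0^{2,p}$, with $h_1=\|U_0\|_{W^{2,p}}$ small. This datum is compatible for every $\ep$. Wherever $|U_x|\le1$, system \eqref{sys} gives
\begin{equation}\label{crude}
|U_t|\le C(|U_x|+\ep^{-1}|U|),\qquad|U_{tt}|\le C(|U_{xx}|+\ep^{-1}|U_x|+\ep^{-2}|U|).
\end{equation}
If $\ep$ is bounded away from $0$, then $\cN(0)\le Ch_1$ and Theorem \ref{main} applies directly. So we may assume that $\ep$ is small.

Let $\Lambda$ bound the characteristic speeds in absolute value for $|U|\le\eta_0$, and put
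\[
t_0=\frac{2\ep}{c_0}\log\frac1\ep,\qquad\ell=3\Lambda t_0,\qquad d(x)=\min(x,1-x).
\]
For small $\ep$ we have $t_0\le1$ and $\ep\le\ell\le1/8$. Let $U^c$ be the solution of Lemma \ref{cauchy} whose datum is $U_0$ extended by zero. At $t=t_0$ it satisfies $|U^c|_0+|U^c_t|_0+\|U^c_{tt}\|\le Ch_1$.

Next choose $\chi$ with $\chi=1$ for $d\le\ell$, $\chi=0$ for $d\ge2\ell$, and $|\chi^{(k)}|\le C\ell^{-k}$. Put $\gamma=\ell^{1/2-1/p}h_1$. Since $U_0$ and $U_0'$ vanish at both ends, H\"older's inequality gives
\[
\|\partial_x^k(\chi U_0)\|\le C\ell^{2-k}\gamma\quad(k=0,1,2),\qquad
|\partial_x^k(\chi U_0)|_0\le C\ell^{3/2-k}\gamma\quad(k=0,1).
\]
By \eqref{crude}, the compatible datum $\chi U_0$ has
\[
\cN(0)\le C(\ell/\ep)^2\gamma\le C(\log\ep)^2\,\ell^{1/2-1/p}h_1\le Ch_1,
\]
because $p>2$. Theorem \ref{main} provides a global solution $U^b$ of the closed-loop system with this datum, and its $\cN(t)$ is at most $Ch_1$.

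By finite speed of propagation, $U^b=U^c$ where $\Lambda t\le d(x)\le\ell-\Lambda t$. For $t\le t_0$, this set contains the strips $\ell/3\le d\le2\ell/3$. The function equal to $U^b$ for $d\le2\ell/3$ and to $U^c$ for $d\ge\ell/3$ is therefore the solution $U$ of \eqref{sys}, \eqref{bc} on $[0,t_0]$. It satisfies $|U|\le Ch_1$ there, and $\cN(t_0)\le Ch_1$. We conclude by applying Theorem \ref{main} from time $t_0$. \qed

\subsection{Proof of Theorem \ref{sharp}}

In this subsection $a$, $J$ and $S$ are evaluated at $0$. Let
\[
\cL=-a\partial_x+\ep^{-1}J,\qquad\cL^*=a\partial_x+\ep^{-1}J^T .
\]
By \eqref{Neq} there is a unit vector $e\in\ker a_{11}$. Fix $\chi\in C_c^\infty(0,1)$ with $\|\chi\|=1$. We add to $(\chi e,0)$ its first Chapman--Enskog correction for $\cL$ and for $\cL^*$:
\[
\varphi=\big(\chi e,\ \ep\chi'S^{-1}a_{21}e\big),\qquad
\varphi^*=\big(\chi e,\ -\ep\chi'S^{-T}a_{21}e\big).
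\]
The terms of order one cancel, so $\cL\varphi$ and $\cL^*\varphi^*$ are $O(\ep)$ in $C^1$. Hence $\cL^2\varphi=O(1)$. Also $\langle\varphi,\varphi^*\rangle_{L^2}\ge1/2$ for $\ep\le\ep_0$.

Fix $\ep\le\ep_0$, and let $U$ be the solution with datum $\sigma\cT^{-1}\varphi$. Then $\cT\partial_t^jU(0)=\sigma\cL^j\varphi+O(\sigma^2)$ for $j\le2$, so $\cE(0)\le C\sigma$ when $\sigma$ is small. The function $W=\cT U$ satisfies $W_t=\cL W+g$, where
\[
\|g\|_{L^1}\le C\big(\|U\|\|U_x\|+\ep^{-1}\|U\|^2\big)\le C\ep^{-1}\cE(t)^2 .
\]
Since $\varphi^*$ has compact support, $\frac{\mathrm d}{\mathrm dt}\langle W,\varphi^*\rangle=\langle W,\cL^*\varphi^*\rangle+\langle g,\varphi^*\rangle$, whatever the boundary values are. Integration over $(0,\infty)$ gives
\begin{equation}\label{dual}
\frac\sigma2\le C\ep\int_0^\infty\|U(t)\|\dd t+\frac C\ep\int_0^\infty\cE(t)^2\dd t .
\end{equation}
By hypothesis, the right side is at most $CC_*\ep\sigma/\nu_*+O(\sigma^2)$. Dividing by $\sigma$ and letting $\sigma\to0$, we obtain $\nu_*\le CC_*\ep$.

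Finally, assume (A3) as well, and suppose that \eqref{decay3} holds uniformly in $\ep$ although (N) fails. By Theorem \ref{main}, the last term of \eqref{dual} is $O(\sigma^2)$ for fixed $\ep$. By \eqref{decay3}, the preceding one is at most $C\ep\sigma$. This is impossible for small $\ep$. Together with Theorem \ref{unprep}, this proves the last assertion. \qed

\section{Application to Saint-Venant and Saint-Venant--Exner equations}

In this section $H$, $B$ and $V$ denote the water depth, the bed elevation and the velocity in a channel $0<x<L$, with $L\ge1$. The model considered in \cite{HY,WWY} is
\begin{equation}\label{SVE}
H_t+(HV)_x=0,\qquad B_t+\alpha V^2V_x=0,\qquad V_t+VV_x+g(H+B)_x=gS_b-C_f\frac{V^2}H,
\end{equation}
with positive constants $g,S_b,C_f,\alpha$. We also consider the Saint-Venant equations for a fixed bed. In that case one deletes the unknown $B$, together with the second row and column of the matrices below, and sets $\alpha=0$.

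Fix a uniform subcritical flow $(H_*,B_*,V_*)$, so that $V_*>0$, $C_fV_*^2=gS_bH_*$ and $V_*^2<gH_*$. Let $U=(h,b,v)$ be the deviation from it. We use the feedback of \cite{WWY},
\begin{equation}\label{SVEbc}
b(t,0)=0,\qquad v(t,0)=-k_1h(t,0),\qquad v(t,L)=-k_2\big(h(t,L)+b(t,L)\big).
\end{equation}
In the variables $(t/L,x/L)$, the system takes the form \eqref{sys} with $\ep=1/L$.

We take the symmetrizer of \cite{HY,WWY}, evaluated at the current state:
\[
\bA=\begin{pmatrix}V&0&H\\0&0&\alpha V^2\\g&g&V\end{pmatrix},\qquad
\bA_0=\begin{pmatrix}\frac gH+\frac{g\alpha V^2}{2H^2}&-\frac g{2H}&-\frac V{2H}\\[1mm]
-\frac g{2H}&\frac{3g}{2\alpha V^2}&0\\[1mm]-\frac V{2H}&0&1\end{pmatrix}.
\]
The product $\bA_0\bA$ is symmetric. The Schur complement of the lower right block of $\bA_0$ is $\frac gH+\frac{g\alpha V^2}{3H^2}-\frac{V^2}{4H^2}>0$, so $\bA_0$ is positive definite. The determinant of $\bA$ is $-g\alpha V^3$ for a moving bed and $V^2-gH$ for a fixed bed. Thus (A1) holds.

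The equilibria form the hypersurface $C_fV^2=gS_bH$. For $z=(h,b,v)$ and $\lambda(z)=v-\frac V{2H}h$, we have
\[
\bQ_Uz=-\frac{2C_fV}H\lambda(z)\,(0,0,1)^T,\qquad z^T\bA_0\bQ_Uz=-\frac{2C_fV}H\lambda(z)^2 .
\]
So (A2) holds with $r=1$. The energy flux is
\[
\Psi(h,b,v)=\frac{gV_*}{2H_*}\Big(1+\frac{\alpha V_*^2}{H_*}\Big)h^2+\Big(2g-\frac{V_*^2}{H_*}\Big)hv+\frac{V_*}2v^2+2gb\Big(v-\frac{V_*}{2H_*}h\Big).
\]
The inequality in (A3) holds if
\begin{equation}\label{gains}
\Psi(1,0,-k_1)<0\qquad\text{and}\qquad\Psi\big(h,b,-k_2(h+b)\big)\ge0\quad\text{for all }h,b,
\end{equation}
with $b=0$ for a fixed bed. In that case \eqref{SVEbc} has the form \eqref{bc}. Indeed, it defines an $n$-dimensional subspace, and $\Psi(z^1)-\Psi(z^0)$ is negative definite on the pairs whose outgoing components vanish.

For example, \eqref{gains} holds for $k_1=-k_2=V_*/H_*$ whenever $(1+g\alpha/3)V_*^2<gH_*$. To see this, put $s=h+b$ and $\mathrm{Fr}^2=V_*^2/(gH_*)<1$. The two expressions in \eqref{gains} become
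\[
\frac{3V_*}{2H_*^2}\Big[\Big(1+\frac{g\alpha}3\Big)V_*^2-gH_*\Big],\qquad
\frac{gV_*}{H_*}\Big[\Big(\frac32+\frac{\alpha V_*^2}{2H_*}\Big)h^2-(1+\mathrm{Fr}^2)hs+\Big(2+\frac{\mathrm{Fr}^2}2\Big)s^2\Big].
\]
The first is negative and the second is positive definite.

The two models differ in condition (N). For a fixed bed, $\ker\bQ_U(0)$ is spanned by $(h,v)=(2H_*,V_*)$. On this vector $\Psi=\frac32V_*(4gH_*-V_*^2)\ne0$, so (N) holds. For a moving bed, the restriction of $\Psi$ to $\ker\bQ_U(0)=\{v=V_*h/(2H_*)\}$ does not depend on $b$, so (N) fails. Theorems \ref{main}--\ref{sharp} now give the following result, in which rates refer to the original time variable.

\begin{thm}
Let the uniform flow be subcritical, and let $k_1,k_2$ satisfy \eqref{gains}.
\begin{itemize}
\item[(i)] Suppose that the bed is fixed, and let $2<p<\infty$. There are $\delta,C,\nu>0$, independent of $L\ge1$, such that every initial deviation $U_0(x/L)$ with $U_0\in W_0^{2,p}(0,1)$ and $\|U_0\|_{W^{2,p}}\le\delta$ gives a global solution, and
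\[
\sup_{0\le x\le L}|U(t,x)|\le Ce^{-\nu t/L}\|U_0\|_{W^{2,p}} .
\]
\item[(ii)] Suppose that the bed is moving. Then the flow is locally exponentially stable at the rate $\nu/L^2$, in the sense of Theorem \ref{main} for the rescaled problem, with $C$ and $\nu$ independent of $L$. As $L\to\infty$, no boundary control achieves a rate of larger order in that estimate with a constant independent of $L$.
\end{itemize}
\end{thm}

\end{document}
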